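# A SHORT PROOF OF THE QI–WEI THEOREM ON APPROXIMATE AND ISOLATED KKT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Wei proved that a limit of approximate Karush–Kuhn–Tucker (KKT) points of a $C^1$ nonlinear program is a KKT point if it satisfies the constant positive linear dependence condition (CPLD). If the data are $C^2$ and the strong second-order sufficiency conditions (SSOSC) also hold there for every multiplier, then this KKT point is isolated, and every approximate KKT point sequence that accumulates at it with steps tending to zero converges to it. We give a short, self-contained proof of these statements. The main simplification is in the second-order part, where the definition of the derivative, used twice, replaces both Robinson's auxiliary function and the linearization of the KKT system. Under the same hypotheses the argument gives a local linear error bound.

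**Key words.** KKT point, constant positive linear dependence, second-order sufficiency, error bound, SQP method

**AMS subject classifications.** 90C30, 90C31, 90C55

## 1. Introduction.

We study the nonlinear program

$$\min\{f(x)\mid c_j(x)\le 0\ (j\in I),\quad c_j(x)=0\ (j\in J)\},\tag{1.1}$$

where $I=\{1,\dots,m\}$, $J=\{m+1,\dots,m+p\}$, and $f,c_j:\mathbb R^n\to\mathbb R$ are of class $C^1$. Put

$$Y=\mathbb R^m_+\times\mathbb R^p,\qquad L(x,y)=f(x)+\sum_{j\in I\cup J}y_jc_j(x),\qquad \operatorname{supp}(y)=\{j\mid y_j\ne0\}.$$

A *Lagrange multiplier* at a feasible point $x$ is a vector $y\in Y$ with $\nabla_xL(x,y)=0$ and $c_j(x)=0$ for $j\in\operatorname{supp}(y)$. These vectors form the set $M(x)$. A feasible point with $M(x)\neq\emptyset$ is a *KKT point*. It is *isolated* if some neighborhood of it contains no other KKT point.

The central result of Qi and Wei [8] has three parts, whose terms are defined in sections 2 and 3.

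1. If an approximate KKT point sequence converges to a point satisfying the CPLD, that point is a KKT point [8, Theorem 2.7].
2. For $C^2$ data, a KKT point satisfying the CPLD and the SSOSC is isolated [8, Theorem 3.2].
3. An approximate KKT point sequence that accumulates at such a point, and whose steps tend to zero, converges to it [8, Theorem 3.3].

Section 2 proves part 1. The usual proof applies Carathéodory's lemma, fixes the supports of the multipliers along a subsequence, and then treats bounded and unbounded multipliers separately; see [8], [2], and the account in [1, section 4]. Ours is a condensed form of that argument and uses no new idea. It needs one subsequence and one exchange step from the proof of Carathéodory's lemma. Its conclusion includes convergence of the multipliers, so the argument does not have to be repeated for part 2, as it is in [8].

Section 3 proves parts 2 and 3, and here the method changes. There are two established routes to statements like part 2. The first, due to Robinson [9] and followed in [8], builds an auxiliary function on the segment joining two primal-dual solutions and applies the mean-value theorem. The second takes a limiting direction $d$ of nearby solutions and shows that $d$, together with some dual direction, solves a linearized KKT system. Producing the dual direction requires a result on polyhedral cones or a formula for a graphical derivative; see [3, section 3.3], [7, section 1.3], and [4]. Isolatedness for problems with equilibrium constraints is treated in [5].

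We take the limiting direction from these works, but form the inner product with $d$ *before* passing to the limit. Each relevant function $d^T\nabla f$ or $d^T\nabla c_j$ vanishes at the KKT point, so its difference quotients converge on their own. No auxiliary function or dual direction is needed, and the difference of two multipliers never appears.

This proof tolerates a residual and therefore gives an error bound. Bounds of this kind are known; see [6, 7]. Here the bound reduces part 3 to the triangle inequality. Section 4 deduces the convergence theorems of [8] for a general sequential quadratic programming (SQP) method. The further applications to the Panier–Tits method in [8, sections 5 and 6] are not reproved.

All norms are Euclidean or induced by the Euclidean norm, and $I(x)=\{j\in I\mid c_j(x)=0\}$. Families of gradients are indexed, so a repeated vector counts each time it occurs.

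## 2. Limits of approximate KKT points.

DEFINITION 2.1. *Let $x\in\mathbb R^n$ and $r\ge0$. We write $M_r(x)$ for the set of $y\in Y$ such that*

$$\|\nabla_xL(x,y)\|\le r,\qquad c_j(x)\le r\ \ (j\in I),\qquad |c_j(x)|\le r\ \ (j\in J\cup\operatorname{supp}(y)).\tag{2.1}$$

*A sequence $\{x^k\}$ is an approximate KKT point sequence if $M_{r_k}(x^k)\neq\emptyset$ for some numbers $r_k\to0$.*

Thus $x$ is a KKT point exactly when $M_0(x)\ne\emptyset$.

This definition covers every sequence admitted by [8, Definition 2.5]. There one has $y^k\in Y$ and $(\epsilon^k,\delta^k,\lambda^k)\to0$ with

$$\nabla_xL(x^k,y^k)=\epsilon^k,\qquad \|(c_j(x^k))_{j\in J}\|\le\lambda^k,$$

$$c_j(x^k)\le\delta^k_j\ \ (j\in I),\qquad \sum_{j\in I}y_j^k\,(c_j(x^k)-\delta_j^k)=0.$$

The terms of the last sum are nonpositive, so each is zero. Hence $c_j(x^k)=\delta_j^k$ for $j\in I\cap\operatorname{supp}(y^k)$, and (2.1) holds with $r_k=\max\{\|\epsilon^k\|,\|\delta^k\|,\lambda^k\}$.

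DEFINITION 2.2 (see [8]). *The CPLD holds at a feasible point $x^*$ if every $S\subseteq I(x^*)\cup J$ has the following property. If $\sum_{j\in S}w_j\nabla c_j(x^*)=0$ for some nonzero $w\in Y$ with $\operatorname{supp}(w)\subseteq S$, then the family $(\nabla c_j(x))_{j\in S}$ is linearly dependent for all $x$ near $x^*$.*

THEOREM 2.3. *Let $x^k\to x^*$, $r_k\to0$, and $M_{r_k}(x^k)\ne\emptyset$, and let the CPLD hold at $x^*$. Choose $y^k\in M_{r_k}(x^k)$ with as few nonzero components as possible. Then a subsequence of $\{y^k\}$ converges to an element of $M(x^*)$. In particular, $x^*$ is a KKT point.*

*Proof.* Pass to a subsequence along which $(1,y^k)/\|(1,y^k)\|$ tends to a unit vector $(\alpha,w)\in\mathbb R_+\times Y$. The set $S=\operatorname{supp}(w)$ lies in $\operatorname{supp}(y^k)$ for large $k$. Taking limits in (2.1), after dividing its first inequality by $\|(1,y^k)\|\ge1$, gives

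$$c_j(x^*)=0\ \ (j\in S),\qquad \alpha\nabla f(x^*)+\sum_{j\in S}w_j\nabla c_j(x^*)=0.$$

If $\alpha>0$, then $y^k\to w/\alpha\in M(x^*)$, as required.

Suppose $\alpha=0$, so that $w\ne0$. For a fixed large $k$, the CPLD provides $z\neq0$ with

$$\operatorname{supp}(z)\subseteq S\subseteq\operatorname{supp}(y^k),\qquad \sum_jz_j\nabla c_j(x^k)=0.$$

Among the ratios $y^k_j/z_j$ with $z_j\ne0$, let $\tau$ be one of least absolute value. Then $|\tau z_j|\le|y_j^k|$ for all $j$, so $y^k-\tau z\in Y$. Replacing $y^k$ by $y^k-\tau z$ leaves $\nabla_xL(x^k,y^k)$ unchanged and strictly shrinks the support. The new vector therefore lies in $M_{r_k}(x^k)$, contrary to the choice of $y^k$. □

## 3. Isolated KKT points and convergence of the whole sequence.

In this section $f$ and the $c_j$ are of class $C^2$.

DEFINITION 3.1 (see [8, 9]). *The SSOSC hold at a KKT point $x^*$ if, for every $y\in M(x^*)$, the matrix $\nabla^2_{xx}L(x^*,y)$ is positive definite on*

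$$G(x^*,y)=\{d\mid \nabla f(x^*)^Td=0,\ \ \nabla c_j(x^*)^Td=0\ \ (j\in J\cup\operatorname{supp}(y))\}.$$

THEOREM 3.2. *Let the CPLD and the SSOSC hold at a KKT point $x^*$. Then there are $\rho,\kappa>0$ such that, for all $r\ge0$,*

$$\|x-x^*\|\le\kappa r\qquad\text{whenever }\ \|x-x^*\|\le\rho\ \text{ and }\ M_r(x)\ne\emptyset.\tag{3.1}$$

*In particular, taking $r=0$ shows that $x^*$ is an isolated KKT point.*

*Proof.* Otherwise there are $x^k$ and $r_k\ge0$ with $M_{r_k}(x^k)\ne\emptyset$ such that $t_k=\|x^k-x^*\|$ satisfies $kr_k<t_k\le1/k$. Thus $t_k\to0$ and $r_k/t_k\to0$. By Theorem 2.3 and compactness of the unit sphere, we may pass to a subsequence and choose $y^k\in M_{r_k}(x^k)$ so that

$$y^k\to y^*\in M(x^*),\qquad (x^k-x^*)/t_k\to d\neq0.$$

By the definition of the derivative,

$$\varphi(x^k)/t_k\to\nabla\varphi(x^*)^Td\qquad\text{if $\varphi$ is differentiable at $x^*$ and }\varphi(x^*)=0.\tag{3.2}$$

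Let $K$ be the set of indices that belong to $J\cup\operatorname{supp}(y^k)$ for infinitely many $k$. It contains $J$, $\operatorname{supp}(y^*)$, and $\operatorname{supp}(y^k)$ for all large $k$. For $j\in K$ we have $|c_j(x^k)|\le r_k$ infinitely often. Hence $c_j(x^*)=0$, and (3.2) gives $\nabla c_j(x^*)^Td=0$. Since $\nabla_xL(x^*,y^*)=0$, also $\nabla f(x^*)^Td=0$. Therefore $d\in G(x^*,y^*)$.

The functions $d^T\nabla f$ and $d^T\nabla c_j$, $j\in K$, thus vanish at $x^*$, so (3.2) applies to them as well:

$$
\begin{aligned}
d^T\nabla^2_{xx}L(x^*,y^*)\,d
&=\lim_{k\to\infty}\Bigg(\frac{d^T\nabla f(x^k)}{t_k}+\sum_{j\in K}y^k_j\,\frac{d^T\nabla c_j(x^k)}{t_k}\Bigg)\\
&=\lim_{k\to\infty}\frac{d^T\nabla_xL(x^k,y^k)}{t_k}=0.
\end{aligned}
$$

The last equality holds because $\|\nabla_xL(x^k,y^k)\|\le r_k=o(t_k)$. This contradicts the SSOSC. □

*Remark.* The proof uses second derivatives only at $x^*$. Moreover, $c_j(x^k)\le r_k$ and (3.2) give $\nabla c_j(x^*)^Td\le0$ for all $j\in I(x^*)$, so $d$ lies in the critical cone. The SSOSC can therefore be replaced by the ordinary second-order sufficiency conditions, imposed for every multiplier.

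The next theorem applies to every approximate KKT point sequence, with $N=\mathbb R^n$.

THEOREM 3.3. *Let the CPLD and the SSOSC hold at an accumulation point $x^*$ of $\{x^k\}$. Suppose that $r_k\to0$ and that $M_{r_k}(x^k)\ne\emptyset$ whenever $x^k$ lies in a fixed neighborhood $N$ of $x^*$. If $\|x^{k+1}-x^k\|\to0$, then $\|x^k-x^*\|=O(r_k)$. In particular, $x^k\to x^*$.*

*Proof.* Theorem 2.3 shows that $x^*$ is a KKT point. Take $\rho$ and $\kappa$ from Theorem 3.2, reducing $\rho$ so that the closed ball $B$ of radius $\rho$ about $x^*$ lies in $N$. For all large $k$, if $x^k\in B$, then

$$\|x^{k+1}-x^*\|\le\|x^{k+1}-x^k\|+\kappa r_k\le\rho.$$

The sequence visits $B$ infinitely often, so it eventually stays in $B$. Now apply (3.1). □

*Remark.* The proof in [8] applies the first-order theorem at the other accumulation points, which requires knowing that the CPLD persists near $x^*$. The proof above uses the CPLD at $x^*$ only.

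## 4. Application to a general SQP method.

In the general method of [8, section 4], the direction $d^k$ minimizes $\frac12d^TH_kd+\nabla f(x^k)^Td$ subject to

$$c_j(x^k)+\nabla c_j(x^k)^Td\le0\ \ (j\in I),\qquad c_j(x^k)+\nabla c_j(x^k)^Td=0\ \ (j\in J).\tag{4.1}$$

Here $H_k$ is symmetric positive definite, and each subproblem is assumed solvable. The next iterate is $x^{k+1}=x^k+\alpha_kd^k+\bar d^k$, where $0<\alpha_k\le1$ and $\|\bar d^k\|\le C\|d^k\|$ for a constant $C$. The following statement contains [8, Theorems 4.2 and 4.3].

THEOREM 4.1. *Let the method generate an infinite sequence with $\{H_k\}$ bounded, and let a subsequence $\{x^k\}_{k\in\mathcal K}$ converge to a point $x^*$ at which the CPLD holds.*

(a) *If $\liminf_{k\in\mathcal K}\|d^k\|=0$, then $x^*$ is a KKT point.*

(b) *If $d^k\to0$, the data are $C^2$, and the SSOSC hold at $x^*$, then $\|x^k-x^*\|=O(\|d^k\|)$. In particular, $x^k\to x^*$.*

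*Proof.* A minimizer of a differentiable function under finitely many affine constraints has a Lagrange multiplier. Hence there is $y^k\in Y$ such that $\nabla_xL(x^k,y^k)=-H_kd^k$ and $d^k$ satisfies (4.1) with equality for $j\in J\cup\operatorname{supp}(y^k)$.

Let $N$ be the closed unit ball about $x^*$. Let $\beta$ bound all $\|H_k\|$ and all $\|\nabla c_j(x)\|$ with $x\in N$, and set $r_k=\beta\|d^k\|$. Then $y^k\in M_{r_k}(x^k)$ whenever $x^k\in N$. Part (a) follows from Theorem 2.3 along a subsequence of $\mathcal K$. Since $\|x^{k+1}-x^k\|\le(1+C)\|d^k\|$, part (b) follows from Theorem 3.3. □
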